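# A SHORT PROOF OF THE CONSISTENCY OF THE REDUCED BOOTSTRAP FOR THE MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reduced bootstrap retains a resample only if it contains between $k_1$ and $k_2$ distinct original observations. Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004) showed, for suitable $k_1,k_2$ and a density that is positive and continuous near the median, that it consistently estimates the distribution of the sample median. If also $\liminf k_1/n>1/2$, it consistently estimates the asymptotic variance, with no tail condition. We derive both results from one finite sample inequality: if a resample is retained with probability $\alpha_n$, the reduced and ordinary bootstrap distribution functions of the median differ by at most $\{4(n-1)\alpha_n\}^{-1/2}$, whatever the data. The inequality comes from symmetry and the variance of the hypergeometric law. A refinement, combined with Singh's theorem for the ordinary bootstrap, recovers their rate of convergence when the density has a bounded derivative near the median.

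*Key words and phrases:* Consistency, orthogonal expansion, reduced bootstrap, sample median, symmetry, variance estimation.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations with distribution function $F$, and let $F_n$ be the empirical distribution function of the first $n$. Write $\theta=\inf\{x:F(x)\ge1/2\}$, $\theta_n=\inf\{x:F_n(x)\ge1/2\}$ and $Z_n=\sqrt n(\theta_n-\theta)$. Under the assumption that

$$F\text{ has a continuous derivative } f \text{ in a neighborhood of }\theta\text{, and } f(\theta)>0, \tag{1}$$

the limit law of $Z_n$ is $N(0,\sigma^2)$, with $\sigma=1/\{2f(\theta)\}$. Bickel and Freedman (1981) proved that the bootstrap reproduces this law. Ghosh, Parr, Singh and Babu (1984) found that the bootstrap variance can nevertheless fail to converge to $\sigma^2$ when $F$ has very heavy tails.

As a remedy, Jiménez-Gamero, Muñoz-García and Muñoz-Reyes (1998) discarded the resamples with too few distinct observations. Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004), hereafter JMP, bounded that number on both sides and called the method the reduced bootstrap (RB). Under (1) and conditions on the bounds, their Theorems 4.1 and 5.1 give the consistency of the RB distribution and variance. The difficulty is that the probability $\alpha_n$ of retaining a resample may tend to zero.

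JMP first treat the sample mean. They use a Poisson representation, a bivariate local Edgeworth expansion, and a trivariate approximation whose proof is referred to the method of Babu, Pathak and Rao (1999). For the variance they also estimate ratios of occupancy probabilities and a conditional fourth moment, and then split a tail integral into three zones. We know of no other proof of their theorems in full generality. One could appeal to the theory of exchangeable bootstrap weights (Præstgaard and Wellner (1993)), but its hypotheses would have to be checked under the rare conditioning event. Moreover, the moment theorem of Cheng (2015) in that setting requires global conditions and gives convergence only in probability.

In this paper we compare the RB directly with the ordinary bootstrap. The retention rule is unaffected by relabelling the observations, and this alone makes the two distributions of the median close when $n\alpha_n$ is large. The same inequality carries Gaussian tail bounds over to the RB, so it serves for the variance too. No limit theorem or moment formula under the conditional law is needed. The consistency proofs use only textbook tools, and no lemma of JMP. In particular, we neither use nor reprove their preliminary theorem on the mean.

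The ingredients have a history. The orthogonal expansion below is the Bernoulli case of the decomposition of Hoeffding (1948), and its behavior for correlated pairs is familiar from the study of maximal correlation (Witsenhausen (1975), O'Donnell (2014)). Computing a second moment from the overlap of two independent copies is a standard device for mixtures; Han and Niles-Weed (2024) use related expansions for mixtures over permutations. The approach to the variance by uniform integrability follows Ghosh, Parr, Singh and Babu (1984), and the observation that the RB median stays bounded is taken from JMP.

Section 2 fixes the notation and the conditions. The comparison inequality is proved in Section 3, and applied to the distribution in Section 4 and to the variance in Section 5. The Appendix proves three auxiliary facts, none of which involves the conditional law.

## 2. The Reduced Bootstrap

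Let $J_1,\ldots,J_n$ be independent, uniform on $\{1,\ldots,n\}$ and independent of the data. The bootstrap sample is $X_{J_1},\ldots,X_{J_n}$. Define its median $\theta_n^*$ in the same way as $\theta_n$, and put $Z_n^*=\sqrt n(\theta_n^*-\theta_n)$. We write $P_*$, $E_*$ and $\operatorname{var}_*$ for probability, expectation and variance given the data, $I(\cdot)$ for an indicator, and $\Phi$ for the standard normal distribution function. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\nu_n$ be the number of distinct indices among $J_1,\ldots,J_n$. For integers $1\le k_1\le k_2\le n$ depending on $n$, set

$$\mathcal R=\{k_1\le\nu_n\le k_2\},\qquad \alpha_n=P_*(\mathcal R),$$

$$H_n(t)=P_*(Z_n^*\le t),\qquad \tilde H_n(t)=P_*(Z_n^*\le t\mid\mathcal R).$$

Thus $H_n$ is the ordinary bootstrap estimator and $\tilde H_n$ is the RB estimator. Since $\theta_n^*\le x$ exactly when at least $n/2$ resampled values are at most $x$,

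$$H_n(t)=P\{\operatorname{Bin}(n,u)\ge n/2\},\qquad u=F_n(\theta_n+t/\sqrt n). \tag{2}$$

Let $q=e^{-1}$, $p=1-q$ and $\sigma_0^2=pq-q^2$. We work under a single condition on the bounds.

**Condition C.** There is $a\in(0,1)$ such that, for all large $n$, some integer $k\in[k_1,k_2]$ satisfies $|k-np|\le a\sigma_0(n\log n)^{1/2}$.

JMP assume one of four conditions. To state them, let $w_1=(k_1-1-np)/(\sigma_0\sqrt n)$ and $w_2=(k_2-np)/(\sigma_0\sqrt n)$. In the last two it is assumed that $w_1\to\infty$ or $w_2\to-\infty$, and $v$ denotes $w_1$ or $-w_2$, respectively.

**Condition C.1.** $\liminf\{\Phi(w_2)-\Phi(w_1)\}>0$.

**Condition C.2.** $w_1$ and $w_2$ have a common finite limit.

**Condition C.3.** For some $\varepsilon\ge0$ and $b\in\mathbb R$, eventually $w_2-w_1\ge\varepsilon$ and $2(v+\varepsilon)^2\le b+\log n+2\log\log\log n$.

**Condition C.4.** For some $b<1$, eventually $v\le b(\log n)^{1/2}$.

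Each of these implies C, with $k$ the integer of $[k_1,k_2]$ nearest to $np$. Under C.1 or C.2, $w_1$ is bounded above and $w_2$ is bounded below, so $k-np=O(\sqrt n)$. Under C.4, any $a\in(b,1)$ will do. Finally, C.3 gives $v^2\le\{1/2+o(1)\}\log n$, and so implies C.4.

Condition C is used only to ensure that $n\alpha_n\to\infty$, which is Lemma A.1.

## 3. A Comparison Inequality

The following result holds for every sample and every choice of the bounds.

**Theorem 3.1.** *For all $n\ge2$ and all $t$,*

$$|\tilde H_n(t)-H_n(t)|\le\left[\frac{H_n(t)\{1-H_n(t)\}}{(n-1)\alpha_n}\right]^{1/2}.$$

**Proof.** Write $H=H_n(t)$ and let $u$ be as in (2). We may assume $0<u<1$, since otherwise both sides vanish. For each set $A\subset\{1,\ldots,n\}$ of size $nu$, let $g_A$ be the indicator that at least $n/2$ of the draws $J_j$ fall in $A$. One of the $g_A$ is $I(Z_n^*\le t)$. Permuting the labels $1,\ldots,n$ preserves $\mathcal R$ and the law of the draws, so $E_*(g_A\mid\mathcal R)$ is the same for all $A$. If $\bar g$ is the average of the $g_A$, it follows that

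$$\tilde H_n(t)-H=E_*(\bar g-H\mid\mathcal R). \tag{3}$$

By Jensen's inequality, the square of (3) is at most $E_*(\bar g-H)^2/\alpha_n$. It remains to bound this second moment.

For $S\subset\{1,\ldots,n\}$ put

$$\chi_{A,S}=\prod_{j\in S}\frac{I(J_j\in A)-u}{\{u(1-u)\}^{1/2}}.$$

For fixed $A$, these $2^n$ products are an orthonormal basis for the functions of the independent Bernoulli variables $I(J_j\in A)$. Hence

$$g_A-H=\sum_{S\ne\emptyset}c_S\chi_{A,S},\qquad \sum_{S\ne\emptyset}c_S^2=H(1-H),$$

and the coefficients $c_S$ are the same for all $A$. For two sets $A,B$ of size $nu$, independence of the draws gives

$$E_*(\chi_{A,S}\,\chi_{B,S'})=I(S=S')\rho^{|S|},\qquad \rho=\frac{|A\cap B|-nu^2}{nu(1-u)},$$

where $\rho\in[-1,1]$ is the correlation of $I(J_1\in A)$ and $I(J_1\in B)$. Let $\bar\chi_S$ be the average of $\chi_{A,S}$ over $A$, and let $\langle\cdot\rangle$ denote the average over all pairs $(A,B)$. Then

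$$\bar g-H=\sum_{S\ne\emptyset}c_S\bar\chi_S,\qquad E_*(\bar\chi_S\bar\chi_{S'})=I(S=S')\langle\rho^{|S|}\rangle. \tag{4}$$

For a uniformly chosen pair, $|A\cap B|$ is hypergeometric, with mean $nu^2$ and variance $n^2u^2(1-u)^2/(n-1)$. Thus $\langle\rho\rangle=0$, and $\langle\rho^r\rangle\le\langle\rho^2\rangle=1/(n-1)$ for $r\ge2$. By (4),

$$E_*(\bar g-H)^2=\sum_{S\ne\emptyset}c_S^2\langle\rho^{|S|}\rangle\le\frac{H(1-H)}{n-1}.\qquad\square$$

## 4. Consistency of the RB Distribution Estimator

Since C.1–C.4 each imply C, the next statement contains Theorem 4.1 of JMP.

**Theorem 4.1.** *Under* (1) *and Condition* C, $\sup_t|\tilde H_n(t)-P(Z_n\le t)|\to0$ *almost surely.*

**Proof.** By Theorem 3.1 and Lemma A.1,

$$\sup_t|\tilde H_n(t)-H_n(t)|\le\{4(n-1)\alpha_n\}^{-1/2}\to0.$$

What remains is the result of Bickel and Freedman (1981). Indeed, (2), Lemma A.2(a) and the central limit theorem for binomial variables show that, almost surely, $H_n(t)\to\Phi(t/\sigma)$ for every $t$. This is also the limit of $P(Z_n\le t)$, and both convergences are uniform because the limit is continuous. $\square$

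Treating the terms with $|S|=2$ in (4) separately gives a rate. The result below contains Theorem 4.2 of JMP, and extends it from C.1–C.3 to C, so that C.4 is also covered. It is not needed in Section 5.

**Theorem 4.2.** *Under Condition* C, $\sup_t|\tilde H_n(t)-H_n(t)|=o(n^{-1/4})$, *uniformly over all samples. If, in addition, $F$ has a bounded second derivative near $\theta$ and $f(\theta)>0$, then almost surely*

$$\sup_t|\tilde H_n(t)-P(Z_n\le t)|=O\{n^{-1/4}(\log\log n)^{1/2}\}. \tag{5}$$

**Proof.** Under these assumptions on $F$, Theorem 2 of Singh (1981) gives (5) with the ordinary bootstrap estimator $H_n$ in place of $\tilde H_n$. So it suffices to prove the first assertion.

We keep the notation of Section 3. If $u\notin[1/4,3/4]$, Hoeffding's inequality gives $H(1-H)\le e^{-n/8}$, and Theorem 3.1 is enough. Let $u\in[1/4,3/4]$. Direct averaging gives $\bar\chi_{\{j\}}=0$ and

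$$\bar\chi_{\{j,l\}}=\frac n{n-1}\,\eta_{jl},\qquad \eta_{jl}=I(J_j=J_l)-\frac1n.$$

The $\binom n2$ coefficients $c_{\{j,l\}}$ are equal and their squares sum to at most $1/4$. Therefore

$$\bar g-H=\gamma Q+R,\qquad |\gamma|\le\frac2n,\qquad Q=\sum_{j<l}\eta_{jl},\qquad R=\sum_{|S|\ge3}c_S\bar\chi_S.$$

Hoeffding's inequality also holds for sampling without replacement (Hoeffding (1963)), and gives $\langle I(|\rho|>x)\rangle\le2e^{-cnx^2}$. So (4) yields $E_*R^2\le\langle|\rho|^3\rangle\le Cn^{-3/2}$.

Next expand $Q^4$. A product in which some subscript occurs only once has mean zero, so only products with at most four distinct subscripts contribute. Of these, $\binom n2$ are fourth powers, each at most 1. Each of the other $O(n^4)$ contains two different factors $\eta_{jl}$. These variables are pairwise independent, with $|\eta_{jl}|\le1$ and $E_*|\eta_{jl}|\le2/n$, so such a product has mean at most $4/n^2$. Hence $E_*Q^4\le Cn^2$.

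By (3) and Jensen's inequality,

$$|\tilde H_n(t)-H|\le\frac2n\Big(\frac{E_*Q^4}{\alpha_n}\Big)^{1/4}+\Big(\frac{E_*R^2}{\alpha_n}\Big)^{1/2}\le Cn^{-1/4}\{(n\alpha_n)^{-1/4}+(n\alpha_n)^{-1/2}\},$$

with an absolute constant $C$. Lemma A.1 finishes the proof. $\square$

## 5. Consistency of the RB Variance Estimator

The factor $H_n(1-H_n)$ in Theorem 3.1 lets the RB inherit the tail bounds of the ordinary bootstrap. These are available for $|t|$ up to any fixed multiple of $\sqrt n$, and a lower bound on $k_1$ excludes larger values. Let $\sigma_n^2\in[0,\infty]$ be the variance of $Z_n$, taken to be infinite when $EZ_n^2=\infty$.

**Theorem 5.1.** *Assume* (1) *and Condition* C, *and suppose that $k_1\ge n\beta_0$ for some $\beta_0>1/2$ and all large $n$. Then, almost surely, every moment of $\tilde H_n$ converges to the corresponding moment of $N(0,\sigma^2)$. In particular,*

$$\operatorname{var}_*(Z_n^*\mid\mathcal R)\to\sigma^2.$$

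*Unless $\sigma_n^2=\infty$ for every $n$, we also have $\operatorname{var}_*(Z_n^*\mid\mathcal R)=\sigma_n^2+o(1)$ almost surely.*

**Proof.** All statements below hold almost surely for large $n$. Put $\beta=\beta_0-1/2$, and choose $b>0$ so that each of $(-\infty,\theta-b]$ and $(\theta+b,\infty)$ has probability less than $\beta$ under $F$. By the strong law, each contains fewer than $n\beta$ observations. Exactly $n-\nu_n$ draws repeat an earlier index, so on $\mathcal R$ each half-line receives fewer than $n\beta+n-n\beta_0=n/2$ draws. Hence $|\theta_n^*-\theta|\le b$ and, since $\theta_n\to\theta$,

$$|Z_n^*|\le2b\sqrt n\quad\text{on }\mathcal R. \tag{6}$$

For $1\le t\le2b\sqrt n$, (2), Lemma A.2(b) and Hoeffding's inequality show that $H_n(-t)$ and $1-H_n(t)$ are at most $e^{-2c^2t^2}$. Since $(n-1)\alpha_n\ge1$ by Lemma A.1, Theorem 3.1 gives

$$P_*(|Z_n^*|>t\mid\mathcal R)\le2\big(e^{-2c^2t^2}+e^{-c^2t^2}\big)\le4e^{-c^2t^2}.$$

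By (6), this holds for all $t\ge1$. Every power of $Z_n^*$ is therefore uniformly integrable under the RB laws, which converge weakly to $N(0,\sigma^2)$ by Theorem 4.1. So the moments converge. The last assertion follows from Lemma A.3. $\square$

JMP write the conclusion of their Theorem 5.1 as $\sigma_n^2+o(1)$, which presupposes that $\sigma_n^2$ is finite. The exception in our last assertion cannot be removed. If $1-F(x)=1/\log x$ for large $x$, then $\sigma_n^2=\infty$ for all $n$, while the RB variance is always finite. The convergence to $\sigma^2$ holds in that case too.

## Appendix

The three lemmas here are of a classical kind, and we prove them to keep the argument self-contained. The first uses the waiting time of the coupon collector. General local limit theorems for $\nu_n$ can be found in Hwang and Janson (2008).

**Lemma A.1.** *Condition* C *implies $n\alpha_n\to\infty$.*

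**Proof.** Take $k$ as in Condition C. Continue the draws indefinitely, and let $T$ be the number needed to see $k$ distinct indices. Then $\alpha_n\ge P(\nu_n=k)\ge P(T=n)$.

The variable $T$ is a sum of independent geometric variables $G_j$, $0\le j<k$, with success probabilities $1-j/n$. For large $n$ these exceed $1/3$, so the variances $v_j=(j/n)(1-j/n)^{-2}$ and the third moments are uniformly bounded. Comparing sums with integrals,

$$\mu=ET=-n\log(1-k/n)+O(1)=n+(k-np)/q+O(\log n),$$

$$s^2=\operatorname{var}T\sim n\int_0^p\frac{x\,dx}{(1-x)^2}=\frac{n\sigma_0^2}{q^2}.$$

Thus $z=(n-\mu)/s$ satisfies $z^2\le\{a^2+o(1)\}\log n$.

Let $\psi_j$ be the characteristic function of $G_j-EG_j$, so that $|\psi_j(t)|^2=\{1+2v_j(1-\cos t)\}^{-1}$. On $[-\pi,\pi]$, both $\psi_j(t)$ and $e^{-v_jt^2/2}$ have modulus at most $e^{-cv_jt^2}$, and by Taylor's formula they differ by at most $C|t|^3$. Replacing one factor at a time, we get

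$$\Big|\prod_{j<k}\psi_j(t)-e^{-s^2t^2/2}\Big|\le Cn|t|^3e^{-cnt^2},\qquad |t|\le\pi.$$

The right side has integral $O(1/n)$, and so does $e^{-s^2t^2/2}$ over $|t|>\pi$. Fourier inversion now gives

$$nP(T=n)=\frac{n\,e^{-z^2/2}}{s\sqrt{2\pi}}+O(1)\ge n^{(1-a^2)/2-o(1)}-C\to\infty.\qquad\square$$

**Lemma A.2.** *Assume* (1) *and put $\Delta_n(t)=\sqrt n\{F_n(\theta_n+t/\sqrt n)-1/2\}$. Almost surely,*

(a) *$\Delta_n(t)\to f(\theta)t$ for every $t$;*

(b) *for each $d>0$ there is $c>0$ such that, for all large $n$, $\Delta_n(t)/t\ge c$ whenever $1\le|t|\le d\sqrt n$.*

**Proof.** We may take $X_i=F^{-1}(U_i)$, with the $U_i$ independent and uniform on $(0,1)$. Fix $\varepsilon\in(0,1)$. By Bernstein's inequality, the proportion of $U_1,\ldots,U_n$ in a subinterval of length $\ell$ differs from $\ell$ by more than $\varepsilon(\ell+n^{-1/2})$ with probability at most $2\exp(-\varepsilon^2\sqrt n/3)$. Sum this bound over the at most $n^2$ intervals $(i/n,j/n]$ and apply the Borel–Cantelli lemma. Rounding any other interval inward or outward to this grid changes its length by at most $2/n$. So almost surely, for all large $n$ and all $x,y$,

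$$|F_n(y)-F_n(x)-F(y)+F(x)|\le\varepsilon\{|F(y)-F(x)|+2n^{-1/2}\}.$$

The strong law gives $\theta_n\to\theta$. There are no ties near $\theta$, so eventually $|F_n(\theta_n)-1/2|\le1/n$. Take $x=\theta_n$ and put $D_n(t)=\sqrt n\{F(\theta_n+t/\sqrt n)-F(\theta_n)\}$. Almost surely, for every rational $\varepsilon\in(0,1)$ and all large $n$,

$$|\Delta_n(t)-D_n(t)|\le\varepsilon\{|D_n(t)|+3\}\quad\text{for all }t.$$

It is therefore enough to prove (a) and (b) for $D_n$. The mean value theorem gives (a). For (b), choose $\delta\in(0,d]$ with $f\ge f(\theta)/2$ on $[\theta-2\delta,\theta+2\delta]$. Once $|\theta_n-\theta|\le\delta$, monotonicity of $F$ gives $D_n(t)/t\ge f(\theta)\delta/(2d)$ for $0<|t|\le d\sqrt n$. $\square$

The last lemma serves only to replace $\sigma^2$ by $\sigma_n^2$ in Theorem 5.1.

**Lemma A.3.** *If* (1) *holds and $\sigma_m^2<\infty$ for some $m$, then $\sigma_n^2\to\sigma^2$.*

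**Proof.** Let $h(x)=4F(\theta+x)\{1-F(\theta+x)\}$. Since $P(\theta_m\le y)\ge F(y)^m$ and $P(\theta_m>y)\ge\{1-F(y)\}^m$, Chebyshev's inequality gives $h(x)=O(|x|^{-2/m})$ as $|x|\to\infty$. Also $h(x)=1-4f^2(\theta)x^2+o(x^2)$ near 0, and $h$ does not increase as $x$ moves away from 0. Hence, for some $c>0$, $h(x)\le(1+x^2)^{-c}$ for all $x$.

For $u\le1/2$ we have $P\{\operatorname{Bin}(n,u)\ge n/2\}\le\{4u(1-u)\}^{n/2}$. Applying this to each tail, for $t>0$ and $n\ge4/c$,

$$P(|Z_n|>t)\le2(1+t^2/n)^{-cn/2}\le2(1+ct^2/4)^{-2}.$$

So these $Z_n^2$ are uniformly integrable, and the asymptotic normality of $Z_n$ gives the result. $\square$
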